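\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lem}[theorem]{\bf Lemma}
\newtheorem{cor}[theorem]{\bf Corollary}
\newtheorem{observation}[theorem]{\bf Observation}
\newenvironment{definition}{\par\smallskip\noindent{\bf Definition} }{\par\smallskip}
\def\qed{\hfill\rule[-1pt]{5pt}{5pt}\par\medskip}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\title{\LARGE\bf Faster Exact Computation of the Distance-based Bound on Strong Structural Controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the distance-based lower bound on the dimension of the strong structurally controllable subspace of a connected undirected network with $n$ nodes and $m$ leaders. The bound is the length of a longest pseudo-monotonically increasing sequence of distance-to-leaders vectors. Given these vectors, we find such a sequence deterministically in $n^{\max\{1,m-2\}}\log^{O(1)}n$ time, improving the previous bound of $O(m(n\log n+n^m))$. In particular, the time is near-linear for up to three leaders. We also show that computing the bound is NP-hard, and W[1]-hard with parameter $m$. Finally, an $O(n^{m-70-\varepsilon})$ algorithm for any fixed $m\ge72$ and $\varepsilon>0$ would decide the satisfiability of polynomial-size branching programs exponentially faster than exhaustive search. Unless that is possible, our exponent is optimal up to an additive constant.
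\end{abstract}

\section{Introduction}
A leader-follower network is steered through inputs applied at its leaders, often without knowledge of the coupling weights. The smallest dimension of the controllable subspace over all positive weights is called the dimension of the \emph{strong structurally controllable subspace (SSCS)}. Yaz{\i}c{\i}o\u{g}lu, Abbas and Egerstedt \cite{YAE} bounded it from below using only distances. Each node is represented by its distances to the leaders, and the bound is the length of a longest \emph{pseudo-monotonically increasing (PMI)} sequence of these vectors.

This paper concerns the cost of evaluating the bound exactly. For $n$ nodes and $m$ leaders, Shabbir, Abbas, Yaz{\i}c{\i}o\u{g}lu and Koutsoukos \cite{SAYK} replaced the $O(m^n)$ algorithm of \cite{YAE} by a dynamic program that runs in $O(m(n\log n+n^m))$ time. To our knowledge, this is the best previous running time.

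That dynamic program treats the vectors as arbitrary points. We use one property of graph distances: the coordinatewise minimum over a node and its neighbors is the vector of the node with every positive entry lowered by one. It follows that a subproblem with many useful choices is determined by few nodes. Only $n^{m-3}$ subproblems need unrestricted branching, and only $n^{m-2}$ need any branching.

\emph{Contributions:} For a connected undirected network whose distance-to-leaders vectors are given, we compute a longest PMI sequence in $n^{\max\{1,m-2\}}\log^{O(1)}n$ time, with constants independent of $m$ (Theorem~\ref{thm:main}). The time drops from cubic to near-linear for three leaders, and from quartic to near-quadratic for four. We then reduce the satisfiability of a branching program with $\nu$ inputs to a network with $k+70$ leaders and, up to polynomial factors, $2^{\nu/k}$ nodes (Theorem~\ref{thm:hard}). This gives NP-hardness and W[1]-hardness. It also rules out exponents below $m-70$ for fixed $m\ge72$, unless satisfiability of polynomial-size branching programs can be decided exponentially faster than by exhaustive search.

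\subsection{Related Work}
Strong structural controllability goes back to Mayeda and Yamada \cite{MY}, and its relation to zero forcing is developed in \cite{MZC}. The distance-based bound is compared and combined with the zero-forcing bound in \cite{YSAK}, which also applies shortest-path predecessors to PMI sequences. Distances are used for target control in \cite{WCT}, and \cite{survey} is a recent survey. A fast greedy algorithm, which need not return a longest sequence, is given in \cite{SAYK}.

The correspondence between triangular patterns and chains, with which we start, is known from the study of tropical rank \cite{DSS}. Kim and Roush \cite[Theorem~13]{KR} proved that the longest-chain problem is NP-complete for Boolean vectors of unbounded dimension. Their result does not address graph distances or a fixed dimension. Our data structure uses range trees \cite{BCKO} and a standard idea from colored range counting, which is to decompose the union of the orthants of each color \cite{KRSV}.

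The use of branching programs as a source of fine-grained hardness is due to Abboud et al.\ \cite{AHVW}. We split the inputs into $k$ blocks as in \cite{PW}, and detect one-sided changes by a checksum in the manner of Berger \cite{Berger}. We do not assume the Exponential Time Hypothesis or its strong form, since refutations of the former have recently been reported (see \cite{After}).

Section~\ref{sec:prelim} recalls the bound. Section~\ref{sec:exact} presents the algorithm, and Section~\ref{sec:hard} the reduction. Section~\ref{sec:app} applies the algorithm to leader selection, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}
\label{sec:prelim}
Throughout, $G=(V,E)$ is a connected simple undirected graph on $n\ge2$ nodes, with leaders $V_\ell=\{\ell_1,\ldots,\ell_m\}$ and shortest-path distance $d$. Vectors are compared coordinatewise, and $x<y$ means $x\le y$ and $x\ne y$. We write $x\wedge y$ for the coordinatewise minimum, $|x|$ for the $\ell_1$ norm, $e_j$ for a unit vector, and $\one$ for the all-ones vector.

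\subsection{Strong Structural Controllability}
For positive edge weights $w$, the network follows $\dot x=-L_wx+Bu$. Here $L_w$ is the weighted Laplacian, and column $j$ of $B$ is the indicator vector of $\ell_j$. The dimension of SSCS is
\[
\gamma(G,V_\ell)=\min_w\ \operatorname{rank}\,[\,B\ \ L_wB\ \cdots\ L_w^{n-1}B\,].
\]

\subsection{The Distance-based Bound}
The \emph{distance-to-leaders vector} of a node $v$ is $D_v=(d(\ell_1,v),\ldots,d(\ell_m,v))$. Let $P\subseteq\{0,\ldots,n-1\}^m$ be the set of these vectors.

\begin{definition}\emph{(PMI sequence)}
A sequence of vectors from $P$ is PMI if each term has a coordinate in which it is strictly smaller than all later terms. The maximum length of such a sequence is $\delta(G,V_\ell)$.
\end{definition}

\begin{theorem}\cite{YAE}
$\delta(G,V_\ell)\le\gamma(G,V_\ell)$.
\end{theorem}

As in \cite{SAYK}, running times assume that the vectors are given and that table indices fit in machine words. Computing the vectors by breadth-first search takes a further $O(m|E|)$ time.

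\section{Faster Exact Algorithm for the Distance Bound}
\label{sec:exact}
In this section, we express $\delta(G,V_\ell)$ through chains of vectors, and then show that most steps of an optimal chain can be chosen from a short list. Repeating a coordinate affects neither PMI sequences nor the arguments below, so we assume $m\ge3$.

\subsection{States and Loss}
\begin{definition}\emph{(State)}
A \emph{state} is the coordinatewise minimum of a nonempty subset of $P$. The set of minima of at most $r$ vectors is $\calL_r$, with $\calL_0=\emptyset$. A \emph{witness} for a vector $x$ at coordinate $j$ is a $p\in P$ with $p\ge x$ and $p_j=x_j$.
\end{definition}

A vector is a state exactly when it has a witness at every coordinate. Hence $\calL_m$ contains all states. The leaders show that $\zero$ is a state.

\begin{definition}\emph{(Loss)}
In a chain of states $c^0<\cdots<c^r$, a step $x<y$ has \emph{loss} $|y-x|-1$, so the total loss is $|c^r-c^0|-r$. For states $b\le c$, let $\omega(b,c)$ be the least loss of a chain from $b$ to $c$, and call a chain attaining it \emph{optimal}. Put $\omega(c)=\omega(\zero,c)$.
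\end{definition}

No state lies strictly inside a step of an optimal chain.

\begin{observation}
\label{obs:chain}
Let $c^0\le\cdots\le c^r$ be integer vectors. If $p^i\in P$ satisfy $p^i\ge c^i$ for all $i$, and $p^i\not\ge c^{i+1}$ for $i<r$, then $p^0,\ldots,p^r$ is PMI. Moreover,
\begin{equation}
\label{eq:delta}
\delta(G,V_\ell)=1+\max_{p\in P}\big(|p|-\omega(p)\big).
\end{equation}
\end{observation}
\textit{Proof:}
A coordinate with $p^i_j<c^{i+1}_j$ separates $p^i$ from all later terms. For a chain of states, witnesses supply suitable $p^i$. Conversely, the minima of the suffixes of a PMI sequence form a strictly increasing chain that ends in $P$.
\qed

Define the \emph{shift} $\phi$ by $\phi(x)_j=\max\{x_j-1,0\}$. The next lemma is where graph distances enter.

\begin{lem}
\label{lem:shift}
The shift of a state is a state. For states $b\le c$,
\[
\omega(\phi(b),\phi(c))\le\omega(b,c)\quad\text{and}\quad\omega(b)\le\omega(c).
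\]
\end{lem}
\textit{Proof:}
Every neighbor $u$ of $v$ has $D_u\ge\phi(D_v)$, and if $v\ne\ell_j$, some neighbor is closer to $\ell_j$. Thus $\phi(D_v)$ is the minimum of the vectors of $v$ and its neighbors. Since $\phi(x\wedge y)=\phi(x)\wedge\phi(y)$, the first claim follows.

Both $\phi$ and $x\mapsto x\wedge b$ preserve states and order, and neither increases $\ell_1$ distances. Applying either map to a chain and deleting repetitions therefore cannot increase the loss. This gives the two inequalities.
\qed

Define the \emph{local loss} of a state by $\kappa(c)=\omega(\phi(c),c)$. Lemma~\ref{lem:shift} gives $\kappa(\phi(c))\le\kappa(c)$, and hence
\begin{equation}
\label{eq:iterate}
\omega(c)\le t\,\kappa(c)+\omega(\phi^t(c))\qquad(t\ge0).
\end{equation}
As $\phi^n(c)=\zero$, it follows that $\kappa(c)=0$ implies $\omega(c)=0$.

\begin{lem}
\label{lem:few}
Every state $c$ belongs to $\calL_{m-\kappa(c)}$.
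\end{lem}
\textit{Proof:}
Let $I=\{j:c_j>0\}$. Choose witnesses $p^1,\ldots,p^r$ in turn, each agreeing with $c$ at a coordinate of $I$ not covered by the earlier ones, until $I$ is covered. The states $c\wedge\phi(p^1)\wedge\cdots\wedge\phi(p^i)$, for $0\le i\le r$, descend strictly from $c$ to $\phi(c)$. Thus $\kappa(c)\le|I|-r$. Adding one witness for each coordinate outside $I$ expresses $c$ as a minimum of at most $r+m-|I|\le m-\kappa(c)$ vectors.
\qed

\subsection{States of Small Local Loss}
For a nonzero state $c$, define a set $\calB(c)$ of candidate predecessors as follows.
\begin{itemize}
\item If $c\in\calL_{m-3}$, it consists of the states $c\wedge p\ne c$ with $p\in P$.
\item Otherwise, it consists of the states $b<c$ with $|c-b|\le3$ and, for each $j$, the largest state $c-te_j$ with $t\ge1$, if one exists.
\end{itemize}
In the second case, $|\calB(c)|=O(m^3)$.

\begin{lem}
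\label{lem:rec}
Every nonzero state $c$ satisfies
\begin{equation}
\label{eq:rec}
\omega(c)=\min_{b\in\calB(c)}\big(\omega(b)+|c-b|-1\big).
\end{equation}
\end{lem}
\textit{Proof:}
We need an optimal chain from $\zero$ to $c$ whose last step starts in $\calB(c)$. Let $b<c$ be the last step of any optimal chain. If $p$ is a witness for $b$ at a coordinate with $b_j<c_j$, then $b\le c\wedge p<c$, so $b=c\wedge p$. This settles the case $c\in\calL_{m-3}$.

Otherwise, $\kappa(c)\le2$ by Lemma~\ref{lem:few}. Suppose $b\notin\calB(c)$. Then $|c-b|\ge4$, and $b$ differs from $c$ in at least two coordinates. The distance from $b\wedge\phi(c)$ to $\phi(c)$ is therefore at most $|c-b|-2$. By Lemma~\ref{lem:shift},
\[
\omega(\phi(c))\le\omega(b)+|c-b|-3=\omega(c)-2.
\]
Joining optimal chains from $\zero$ to $\phi(c)$ and from $\phi(c)$ to $c$ thus gives an optimal chain. Its last step has loss at most two, so it starts in $\calB(c)$.
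\qed

States outside $\calL_{m-2}$ have local loss at most one. The next two lemmas evaluate them without the recurrence.

\begin{lem}
\label{lem:one}
If $\kappa(c)\le1$, then $\omega(c)$ is the least $t\ge0$ with $\omega(\phi^t(c))=0$.
\end{lem}
\textit{Proof:}
By \eqref{eq:iterate}, $\omega(c)$ is at most this $t$. For the reverse inequality, it suffices to show that $\omega(\phi(c))\le\omega(c)-1$ for every state with $\omega(c)>0$.

Let $x<y$ be the first step of positive loss in an optimal chain from $\zero$ to $c$. Then $\omega(x\wedge\phi(y))=0$, and the distance from $x\wedge\phi(y)$ to $\phi(y)$ is at most $|y-x|-1$. Hence $\omega(\phi(y))\le|y-x|-2=\omega(y)-1$. Adding $\omega(\phi(y),\phi(c))\le\omega(y,c)$ proves the claim.
\qed

\begin{definition}\emph{(Free and tied pairs)}
For a nonnegative integer vector $x$, the move from $x$ to $x-e_j$ is \emph{legal} if $x-e_j$ has a witness at $j$. A pair of distinct coordinates $\{i,j\}$ is \emph{free} at $x$ if some sequence of legal moves from $x$ lowers coordinate $i$ or $j$. It is \emph{tied} at $x$ if $(x_i,x_j)=(p_i+1,p_j+1)$ for some $p\in P$.
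\end{definition}

A move from a state is legal exactly when it ends at a state.

\begin{lem}
\label{lem:zero}
If $\kappa(c)\le1$, then $\omega(c)=0$ if and only if every pair tied at $c$ is free at $c$.
\end{lem}
\textit{Proof:}
If $\omega(c)=0$, legal moves lead from $c$ to $\zero$ and lower every positive coordinate.

For the converse, we may assume $\kappa(c)=1$. An optimal chain from $\phi(c)$ to $c$ consists of unit steps and one step from some $x$ to $y=x+e_i+e_j$. Here $i\ne j$, $x_i=c_i-1$ and $x_j=c_j-1$. A witness $p$ for $x$ at $i$ has $p_j=x_j$, since otherwise $p\wedge y$ would split this step. So $\{i,j\}$ is tied at $c$.

By assumption, there is a state $b\le c$ with $\omega(b,c)=0$ and, say, $b_i<c_i$. Take a chain of loss zero from $\phi(b)$ to $\phi(c)$, append the chain above, and take the minimum of each element with $b$. The exceptional step no longer changes coordinate $i$. Thus $\kappa(b)=0$, which gives $\omega(b)=0$ and $\omega(c)=0$.
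\qed

\subsection{The Algorithm}
Call an operation \emph{fast} if it takes $(m\log n)^{O(1)}$ time.

\begin{lem}
\label{lem:data}
After $n^{m-2}(m\log n)^{O(1)}$ preprocessing time, the following operations are fast:
\begin{enumerate}
\item[(i)] listing $\calB(c)$ for a nonzero state $c\notin\calL_{m-3}$;
\item[(ii)] computing $\omega(c)$ for a state $c\notin\calL_{m-2}$.
\end{enumerate}
\end{lem}
\textit{Proof:}
We first support the counts
\begin{align*}
C(x)&=|\{p\in P:p\ge x\}|,\\
C_z(x)&=|\{p_z:p\in P,\ p\ge x\}|
\end{align*}
for $x\ge\zero$ and each coordinate $z$. Both vanish if an entry of $x$ is at least $n$.

Fix $z$ and two other coordinates. For each of the $n^{m-3}$ choices of the remaining entries of $x$, keep the vectors that meet those lower bounds, and project them to the three fixed coordinates. Then $C(x)$ counts the projected points in an orthant, with multiplicity. A three-dimensional range tree answers such queries in $O(\log^3n)$ time after $O(n\log^2n)$ preprocessing \cite{BCKO}.

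For $C_z$, group the projected points by their $z$-value, and sort the distinct maximal points of each group into a staircase. The staircase points in an upper orthant are consecutive. Take their number, and subtract the number of minima of consecutive pairs that lie in the orthant. The result is one if the group meets the orthant, and zero otherwise. So $C_z$ is a difference of two orthant counts on at most $n$ points each.

These counts give the following tests.
\begin{itemize}
\item $x$ is a state if and only if $C(x)>C(x+e_j)$ for all $j$.
\item The move to $x-e_j\ge\zero$ is legal if and only if $C(x-e_j)>C(x)$.
\item All $t$ moves from $x+te_z$ to $x$ are legal if and only if $C_z(x)-C_z(x+te_z)=t$.
\end{itemize}
The largest state $c-te_j<c$ corresponds to the least $t$ with $C(c-te_j)>C(c)$. Binary search finds it, which proves (i).

Next, we tabulate freeness. Fix a pair $\{i,j\}$ and a vector $p\in P$, and choose $z\notin\{i,j\}$. Consider the points with $x_i=p_i+1$, $x_j=p_j+1$ and all other entries in $\{0,\ldots,n-1\}$. They form $n^{m-3}$ lines parallel to $e_z$. We show, by induction in lexicographic order, that $\{i,j\}$ is free on an initial segment of each line, and we compute that segment.

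For $l\ne z$, the move in direction $l$ is legal on an initial segment, which we find by binary search. If $l\notin\{i,j\}$, keep only the points that this move takes into the segment stored for the preceding line. The union of the resulting sets over $l\ne z$ is an initial segment $I$. The pair is free exactly at the points that reach $I$ by zero or more legal moves in direction $z$. If $I$ is nonempty, one more binary search finds the last such point.

Each line is thus handled by a fast operation, and there are at most $m^2n^{m-2}$ lines in all. With these tables, the test in Lemma~\ref{lem:zero} is fast. For $c\notin\calL_{m-2}$, it applies to every $\phi^t(c)$. Since $\omega(\phi^t(c))$ is nonincreasing in $t$, binary search and Lemma~\ref{lem:one} give (ii).
\qed

\begin{algorithm}[htb]
\caption{Longest PMI Sequence}
\label{algo}
\begin{algorithmic}[1]
\State Build the structures of Lemma~\ref{lem:data}.
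\State List and sort $\calL_{m-3}$ and $\calL_{m-2}$. Set $\omega(\zero)=0$.
\For{nonzero $c\in\calL_{m-2}$ in lexicographic order}
\State Evaluate \eqref{eq:rec}, using stored values for $b\in\calL_{m-2}$ and Lemma~\ref{lem:data}(ii) for all other $b$.
\EndFor
\State Choose $p\in P$ maximizing $|p|-\omega(p)$.
\State Follow minimizers of \eqref{eq:rec} from $p$ to $\zero$.
\State \textbf{return} a PMI sequence for this chain.
\end{algorithmic}
\end{algorithm}

We can now prove the running time.

\begin{theorem}
\label{thm:main}
Given the distance-to-leaders vectors of a connected undirected graph with $n$ nodes and $m$ leaders, a longest PMI sequence can be computed deterministically in
\[
n^{\max\{1,m-2\}}\log^{O(1)}n
\]
time. The implied constants are absolute.
\end{theorem}
\textit{Proof:}
As above, assume $m\ge3$. Algorithm~\ref{algo} is correct by Observation~\ref{obs:chain} and Lemma~\ref{lem:rec}; note that $P\subseteq\calL_{m-2}$. Its loop examines at most $n\cdot n^{m-3}+O(m^3)n^{m-2}$ candidates, each by a fast operation.

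The final chain has at most $n$ elements. Each step along it is fast if $m=3$, and needs at most $n$ fast operations if $m\ge4$. To obtain the sequence, find for every $p\in P$, by binary search, the highest chain element that is at most $p$. Every element occurs in this way, and choosing one $p$ for each gives a PMI sequence by Observation~\ref{obs:chain}. The total time is $n^{m-2}(m\log n)^{O(1)}$, which suffices when $m\le\max\{3,\log_2n\}$.

For larger $m$, we instead list all states and try every predecessor $c\wedge p$. There are at most $\binom{n+m-1}{m}\le(2n)^m/m!$ states. Since $n^3\le8^m$, the time is at most
\[
n^{m-2}\log n\cdot m^{O(1)}16^m/m!=O(n^{m-2}\log n).
\]
\qed

\section{Limits on Further Improvement}
\label{sec:hard}
In this section, we reduce the satisfiability of branching programs to computing $\delta(G,V_\ell)$. A \emph{branching program} is a directed acyclic graph with a start node. Each non-sink node queries one of $\nu$ Boolean inputs and has an outgoing edge for each answer. Each sink accepts or rejects. The program is \emph{satisfiable} if it accepts some input.

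We cannot simply prescribe the set $P$, because the nodes on shortest paths contribute vectors of their own. The following lemma, proved in the Appendix, controls those vectors.

\begin{lem}
\label{lem:real}
Let $K,H$ be positive integers. Let $Q\subset\mathbb Z^m$ be a union of $g$ arithmetic progressions, each with at most $2^H$ terms and with step $\xi$ satisfying $2\|\xi\|_\infty\le K$. Put
\[
R=5K2^H,\qquad U=2R+\max_{q\in Q}\|q\|_\infty.
\]
In time $U(gmH)^{O(1)}$, one can construct a connected graph with $m$ leaders whose translated vectors $D_u-7U\one$ include all of $Q$. Each translated vector $v$ either satisfies $v\le-U\one$ or has an \emph{anchor}: a point $q$ of one of the progressions such that $\eta=q-v$ satisfies
\begin{equation}
\label{eq:anchor}
0\le\eta_i\le2\eta_j,\quad \eta_i-\eta_j\le R,\quad \xi_i=\xi_j\Rightarrow\eta_i=\eta_j
\end{equation}
for all $i,j$, where $\xi$ is the step of that progression.
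\end{lem}

\subsection{From Programs to Schedules}
Fix a program with $\sigma$ nodes and an integer $k\ge1$. Pad the inputs to $k$ blocks of $h=\lceil\nu/k\rceil$ bits, and put $N=k2^h+\sigma$.

\begin{definition}\emph{(Schedule)}
A \emph{variable} $x\in\{0,\ldots,N\}$ has a first \emph{hand} of value $x$ and a second hand of value $N-x$. They lie on different \emph{tracks}. The tracks are $k+1$ \emph{registers} and eleven \emph{dials}. A \emph{schedule} is a list of instructions, each of which sets a hand or performs a test. Each hand is set once, and it remains \emph{visible} until another hand is set on its track. A second hand is set while the corresponding first hand is visible. A \emph{test} is a list of rows, each giving upper bounds in $\{0,\ldots,N\}$ for some visible hands. The schedule is \emph{feasible} if some values of the variables satisfy at least one row of every test.
\end{definition}

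A row can require $x=s$ through the bounds $s$ and $N-s$. A test can therefore enforce a relation by listing its tuples.

Our schedule begins by setting the first hands of variables $x_0,\ldots,x_k$, one on each register. Their second hands will lie on the eleventh dial. Every other variable is temporary and uses one of five pairs formed from the remaining dials.

Introduce a temporary variable $F$, and test that it is the number of the start node. Then make $\sigma+1$ passes over the input bits. A pass starts with a new variable $T$ tested to be zero, and each block starts with a new variable $S$ tested to be zero. For digit $l\in\{0,\ldots,h-1\}$ of the block, introduce a variable $b$. Replace $S,T,F$ one at a time by new variables, with tests enforcing $b\in\{0,1\}$ and
\[
S'=S+2^lb,\qquad T'=T+2^l(1-b).
\]
The test for $F'$ follows edge $b$ if node $F$ queries the current bit, and requires $F'=F$ otherwise. At most five temporary variables are needed at once.

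After block $i$, compare $x_i$ with $S$. At the end of the pass, compare $x_0$ with $T$ in the same way.
\begin{itemize}
\item In the first $\sigma$ passes, the comparison is $x_i\le S$. Row $s$ requires $S=s$ and bounds the first hand of $x_i$ by $s$.
\item In the last pass, set the second hand of $x_i$ and test $x_i\ge S$. Row $s$ requires $S=s$ and bounds that hand by $N-s$.
\end{itemize}
Finally, test that $F$ is an accepting sink.

\begin{lem}
\label{lem:schedule}
The schedule is feasible if and only if the program is satisfiable.
\end{lem}
\textit{Proof:}
Given an accepted input, use it in every pass, and give each $x_i$ the value with which it is compared.

Conversely, take feasible values. In every pass, the $k+1$ numbers compared with $x_0,\ldots,x_k$ sum to $k(2^h-1)$. Each is at least its counterpart in the last pass, so they are equal. All passes thus use the same input. Each pass advances $F$ unless it is already a sink, so the final test shows that this input is accepted.
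\qed

\subsection{From Schedules to Vectors}
Let the schedule have $J$ variables and instructions $0,\ldots,Z-1$. Both $J$ and $Z$ are polynomial in $\sigma+\nu+k$. Put
\[
\beta=4J+1,\qquad M=3NJ.
\]
We use one coordinate per register, six per dial, one \emph{clock} coordinate, and two \emph{guard} coordinates $\alpha,\alpha'$. Thus $m=k+70$. The guards will charge a sequence for using vectors that differ from their anchors. The dials will ensure that such vectors return less than this charge.

The coordinates of a dial are $y_j,y'_j$, with $j$ taken modulo three. For $\tau\ge0$ and $j\equiv\tau$, let $Y^\tau$ be the point with $y'=y$ and
\[
(y_j,y_{j+1},y_{j-1})=\big((\tau-2)\beta,\ (\tau-1)\beta,\ \tau\beta\big).
\]
\emph{Turn} $\tau$ consists of the points obtained from $Y^\tau$ by replacing $(y_j,y'_j)$ with one of
\begin{align*}
&(t,t), && (\tau-2)\beta\le t<(\tau+1)\beta,\\
&(\mu-1,\mu), && \tau\beta\le\mu\le(\tau+1)\beta.
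\end{align*}
These points form an increasing chain that starts at $Y^\tau$ and lies below $Y^{\tau+1}$. A point of the second kind is \emph{marked at} $j$ and has \emph{height} $\mu=y'_j$. The marked point of height $\tau\beta$ is the \emph{extra point} $X^\tau$. The turn has $4\beta$ other points. Every marked point satisfies
\begin{equation}
\label{eq:mark}
y_j=\mu-1,\qquad y_{j+1}\le\mu-\beta,\qquad y_{j-1}\le\mu,
\end{equation}
and $y_{j-1}=\mu$ holds only for extra points. These statements also apply to translates by multiples of $\one$.

For each hand, we define \emph{positions} $0,\ldots,3N$ and \emph{prizes} $1,\ldots,3N$. On a register, position $p$ is the value $p$, and prize $p$ is the value $p-1$. The hands on a dial receive offsets $\zeta=0,3N,6N,\ldots$ in the order in which they are set. For such a hand, position $p$ is $Y^{\zeta+p}$ and prize $p$ is $X^{\zeta+p-1}$.

Let $K=6\beta$ and $H=\lceil\log_2M\rceil$. Define $R$ as in Lemma~\ref{lem:real}, and put $W=3N+R$. Two special vectors are
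\[
\begin{array}{c|cccc}
 & \text{registers} & \text{dials} & \text{clock} & \text{guards}\\ \hline
a & 0 & Y^0 & 0 & W\\
\top & W & Y^M & Z & W
\end{array}
\]
The set $Q$ consists of the following vectors. Unspecified entries are those of $\top$.
\begin{enumerate}
\item[Q1.] The vectors $\top$, $a$ and $a-e_j$ for all $j$.
\item[Q2.] For each dial and each non-extra point of turns $0,\ldots,M-1$: that dial at that point. Also, for each setting instruction $\theta$: the clock at $\theta$.
\item[Q3.] For each variable and $1\le p\le3N$: the first hand at prize $p$, the second at position $0$, and the clock at the instruction that sets the first hand.
\item[Q4.] For each variable and $1\le p\le3N$: the second hand at prize $p$, the first at position $3\lfloor N-p/3\rfloor$, and the clock at the instruction that sets the second hand.
\item[Q5.] For each $x_i$ and $0\le s\le N$: its hands at positions $3s$ and $3(N-s)$.
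\item[Q6.] For each row of a test $\theta$: the clock at $\theta$, and each hand bounded by $s$ at position $3s$. If the row bounds the first hand of some $x_i$, the second hand of $x_i$ is put at position $0$.
\end{enumerate}

Turn $\tau+3$ is turn $\tau$ translated by $3\beta\one$. Split the dial vectors of Q2 according to this period, and split Q3 and Q4 by $p\bmod3$. Each family in Q5 is a progression. The rows of each test form at most two progressions or $O(\sigma)$ single points. Thus $Q$ is a union of $(\sigma+\nu+k)^{O(1)}$ progressions, each with at most $M$ terms and with $\|\xi\|_\infty\le3\beta$. Every step $\xi$ is constant on each dial and zero on the guards. Along a progression, each register is either always $W$ or always at most $3N$.

Let $G$ be the graph given by Lemma~\ref{lem:real}. From now on we use translated vectors, whose entries are at least $-o$, where $o=7U$. Put $A=\sum_j(a_j+o)$ and
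\[
\Delta=A+44M\beta+3NJ+(k+1)+Z+1.
\]

\subsection{The Length of a Longest Sequence}
\begin{lem}
\label{lem:complete}
If the schedule is feasible, then $\delta(G,V_\ell)\ge\Delta$.
\end{lem}
\textit{Proof:}
Minima of the vectors $a-e_j$ give a chain of unit steps from $a-\one$ to $a$. The untranslated state $a+o\one$ thus has local loss zero, and hence loss zero. Witnesses along an optimal chain to it supply the first $A$ terms.

We continue from the current point $a$. Each time, we output a vector of $Q$ that is at least the current point, and then raise the current point so that this comparison fails. By Observation~\ref{obs:chain}, the result is PMI. Fix feasible values and follow the schedule.

To set a hand of value $s$, advance its track to position $3s$. On the way, output its prizes $1,\ldots,3s$ using Q3 or Q4. On a dial, also output every non-extra point passed, using Q2, and skip all other extra points. The vectors Q3 are available because the second track has not passed position $0$. The vectors Q4 are available because the first hand is at position $3(N-s)\le3\lfloor N-p/3\rfloor$ for $p\le3s$.

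After setting the second hand of $x_i$, output the matching vector Q5 and raise the register by one. All later outputs have $W$ in this register. End each instruction by outputting its clock vector from Q2, or a satisfied row from Q6, and raising the clock by one. Finally, advance every dial to $Y^M$ using Q2, and output $\top$.

Each dial gives $4M\beta$ non-extra terms, and each variable gives $3N$ prizes. There are $k+1$ terms from Q5 and $Z$ clock terms. The total is $\Delta$.
\qed

\begin{lem}
\label{lem:sound}
If $\delta(G,V_\ell)\ge\Delta$, then the schedule is feasible.
\end{lem}
\textit{Proof:}
Call a vector \emph{main} if it has an anchor other than the points $a-e_j$, and fix such an anchor and its progression. Call all other vectors \emph{low}. Low vectors are at most $a$, and all vectors are at most $\top$. The \emph{depth} of a main vector $v$ is $W-v_\alpha$. By \eqref{eq:anchor}, a main vector $v$ with anchor $q$ has the following properties.
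\begin{enumerate}
\item[(a)] $q-2(W-v_\alpha)\one\le v\le q$.
\item[(b)] On each dial, $v$ is a translate of $q$ by a multiple of $\one$.
\item[(c)] $v_{\alpha'}=v_\alpha$. For each register $r$, we have $v_r\le v_\alpha$, with equality if $q_r=W$.
\end{enumerate}

\emph{Step 1: Credits.}
Take a PMI sequence of length at least $\Delta$, and replace its last term by $\top$. \emph{Credit} every other term $v$ to a pair $(j,v_j)$ such that all later terms are larger in coordinate $j$. Under any such choice, no pair is credited twice, and $v_j<\top_j$. If a low term is credited to $(j,a_j)$, replace it by the main vector $a$. All credits remain valid.

Let the \emph{prefix} end at the last low term, and let the \emph{suffix} be the rest. The prefix may be empty. Let $c_j$ be one more than the largest value credited to $j$ in the prefix, or $-o$ if there is none. Then $c\le a$, and all suffix terms are at least $c$. Let $\lambda$ be the largest depth in the suffix.

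The \emph{excess} of a set of coordinates is its number of credits minus the sum of $a_j+o$ over the set. The length of the sequence is $A+1$ plus the total excess.

\emph{Step 2: Guards and clock.}
Consider the suffix terms credited to $\alpha'$, or to a register in which their anchor is $W$. By (c), we can credit them to $\alpha$ instead, and we do so. The guards then have at most $\lambda$ suffix credits. Since $c_\alpha,c_{\alpha'}\le W-\lambda$, their excess is at most $-2\lambda+\lambda=-\lambda$. The excess of the clock is at most $Z$.

\emph{Step 3: Dials.}
Fix a dial, and let $b^0_j=\max\{c_{y_j},c_{y'_j}\}$. Suppose that both $(y_j,t)$ and $(y'_j,t)$ are credited, with $t\ge b^0_j$. Both terms lie in the suffix, where $y'_j-y_j\in\{0,1\}$. The term credited to $y_j$ must therefore come second, and it is marked at $j$ with height $t+1$.

List all such marked terms in order. Starting from $b=b^0$, set $b_j=\mu$ on passing a listed term marked at $j$ with height $\mu$. Two invariants follow from the credits and the definition of $b^0$. First, a listed term has $y\ge b$ just before its update. Second, that term and all later terms have $y'\ge b$ just after it.

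By \eqref{eq:mark}, the height of a listed term is at least the current $\max_i b_i$. Call the term a \emph{bonus} if equality holds. A bonus marked at $j$ with height $\mu$ has $b_{j-1}=y_{j-1}=\mu$. So its anchor is at an extra point of this dial, and after its update two entries of $b$ equal $\mu$. The second invariant gives the following fact.
\begin{enumerate}
\item[(d)] If a bonus of height $\mu$, or a later term, is at most $Y^\tau$ on this dial, then $\mu\le(\tau-1)\beta$.
\end{enumerate}

We claim that the heights of successive bonuses increase by at least $\beta$. Suppose a bonus of height $\mu$ is followed by a bonus $u$, marked at $i$, of height $\mu'<\mu+\beta$. Since $y_{i+1}(u)\le\mu'-\beta<\mu$, the two entries of $b$ that equaled $\mu$ after the first bonus are $b_{i-1}$ and $b_i$. Hence $\mu'>y_i(u)\ge\mu$. When $u$ is reached, $b_{i-1}=\mu'$, so some intermediate listed term is marked at $i-1$ with height $\mu'$. By \eqref{eq:mark}, that term has $y_i\le\mu'-\beta<\mu$. This contradicts the first invariant.

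Every listed term that is not a bonus increases $\max_i b_i$, which never exceeds $M\beta$. Count one credit for each possible $(j,t)$, a second for each $t<b^0_j$, and a second for each listed term. Apart from bonuses, the dial has at most
\[
\sum_j\big(y_j(Y^M)+o\big)+\sum_j(b^0_j+o)+M\beta-\max_jb^0_j
\]
credits. This expression is nondecreasing in $b^0$, and $b^0\le y(Y^0)$. Substituting $y(Y^0)$ shows that the excess of the dial is at most $4M\beta$ plus its number of bonuses.

\emph{Step 4: Variables.}
Assign each bonus to the hand whose prize is the extra point in its anchor. Assign each term still credited to a nonnegative register value to the hand on that register. The excess of a register is at most the number of terms assigned to it.

Fix a variable with at least one assigned term, and let $v$ be the last term assigned to either hand. The anchor of $v$ is $a$, a vector Q3--Q5 of this variable, or a row Q6 that bounds its register. In each case, for some $s\in\{0,\ldots,N\}$, the anchor is at most position $3s$ of the first hand and at most position $3(N-s)$ of the second. Give the variable the value $s$.

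Consider a hand of this variable, and let $t$ be its value. If it lies on a register, its assigned terms have distinct values in $\{0,\ldots,3t\}$, so there are at most $3t+1$. If it lies on a dial with offset $\zeta$, then (a) and (d) place the heights of its bonuses in
\[
[\,\zeta\beta-2\lambda,\ (\zeta+3t-1)\beta\,].
\]
By Step 3, there are at most $3t+\lfloor2\lambda/\beta\rfloor$ of them. Summing all bounds, the length of the sequence is at most
\[
\Delta-\lambda+2J\lfloor2\lambda/\beta\rfloor.
\]

\emph{Step 5: Equality.}
Since $\beta>4J$, we must have $\lambda=0$, and all the counting bounds are tight. Every suffix term now equals its anchor, and every variable has received a value.

Let $\theta$ be a test. Since the clock has excess $Z$, some suffix term $q$ is credited to clock value $\theta$. This term is a row of the test. Suppose that it bounds by $t'$ a hand of value $t\ge1$.

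By tightness, some term assigned to this hand is at prize $3t$. That term is of type Q3 or Q4 for this hand. For a register, this is because the value $3t-1$ occurs only in Q3. Its clock entry is the instruction that sets the hand, which is smaller than $\theta$. It therefore precedes $q$. On a register, its credit gives $3t'>3t-1$. On a dial, (d) gives $\zeta+3t-1\le\zeta+3t'-1$. In both cases $t\le t'$, so the row is satisfied.
\qed

Combining the lemmas gives the result of this section.

\begin{theorem}
\label{thm:hard}
Given a branching program with $\sigma$ nodes and $\nu$ inputs, and an integer $k\ge1$, one can construct in time $2^{\nu/k}(\sigma+\nu+k)^{O(1)}$ a connected undirected graph $G$ with $k+70$ leaders and an integer $\Delta$ such that $\delta(G,V_\ell)\ge\Delta$ if and only if the program is satisfiable.
\end{theorem}
\textit{Proof:}
The equivalence follows from Lemmas~\ref{lem:schedule}, \ref{lem:complete} and \ref{lem:sound}. The numbers $N,M,R,W,U$ are all at most $2^{\nu/k}(\sigma+\nu+k)^{O(1)}$, while $H$ and the number of progressions are polynomial. Lemma~\ref{lem:real} gives the time bound.
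\qed

\begin{cor}
The following hold for connected undirected graphs.
\begin{enumerate}
\item[(i)] Deciding whether $\delta(G,V_\ell)\ge\Delta$ is NP-complete, and W[1]-hard with parameter $m$.
\item[(ii)] Suppose that $\delta(G,V_\ell)$ can be computed in $O(n^{m-70-\varepsilon})$ time for some fixed $m\ge72$ and $0<\varepsilon\le1$. Then satisfiability of branching programs can be decided in $2^{(1-\varepsilon/(m-70))\nu}(\sigma+\nu)^{O(1)}$ time.
\end{enumerate}
\end{cor}
\textit{Proof:}
(i) A PMI sequence is a certificate. For hardness, we reduce from $k$-Clique, which is NP-hard and W[1]-hard with parameter $k$ \cite{DF}. In a graph on $n_0$ nodes, encode $k$ nodes by $\nu=k\lceil\log_2n_0\rceil$ bits. A program of size $O(k^2n_0^2)$ checks their adjacency, with one decision tree per pair. Theorem~\ref{thm:hard} then runs in polynomial time and uses $k+70$ leaders.

(ii) Apply Theorem~\ref{thm:hard} with $k=m-70$, and compute the vectors by breadth-first search.
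\qed

We know of no algorithm achieving the conclusion of (ii) for programs of arbitrary polynomial size.

\section{Application: Leader Selection}
\label{sec:app}
The leader selection heuristic of \cite{SAYK} adds, in each of $m$ rounds, a node that maximizes the resulting value of $\delta$. With exact evaluation, its running time there is $O(n^2\log n+mn^{m+1})$, given all pairwise distances. Round $i$ makes at most $n$ evaluations with $i$ leaders. Summing the bound of Theorem~\ref{thm:main} over the rounds, the same leaders are found in $n^{\max\{2,m-1\}}\log^{O(1)}n$ time.

\section{Conclusion}
\label{sec:conc}
For connected undirected networks with at least three leaders, we lowered the exponent of exact computation of the distance-based bound from $m$ to $m-2$. For fixed $m\ge72$, an exponent below $m-70$ would give an exponential improvement for the satisfiability of branching programs. Closing the gap between these constants remains open, as does the question of whether four leaders can be handled in near-linear time. Our analysis is asymptotic: we have neither optimized the logarithmic factors nor evaluated the algorithm numerically.

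\appendix
\subsection*{Proof of Lemma~\ref{lem:real}}
We create nodes labeled by vectors and join them by internally disjoint paths. For each progression $q(t)=q(0)+t\xi$, group the coordinates into \emph{classes} on which $\xi$ is constant. Write $\one_I$ for the indicator vector of a set $I$.

For each index $t$, create a node labeled $q(t)$. For $0\le l\le H$ and each index $t$ divisible by $2^l$, create \emph{hubs} $(l,t,I)$ labeled
\[
q(t)-K2^l(9\one+\one_I).
\]
Here $I=\emptyset$ if $l=0$, and $I$ ranges over the classes otherwise. For each hub of level $H$, create a \emph{root} whose label is smaller by $5U\one$. Add the following paths, each with length equal to the $\ell_\infty$ distance between its end labels:
\begin{itemize}
\item from $q(t)$ to $(0,t,\emptyset)$;
\item from $(l,t,I)$ with $l<H$ to every $(l+1,t',I')$, where $t'$ is the multiple of $2^{l+1}$ in $\{t,t-2^l\}$;
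\item from each hub of level $H$ to its root.
\end{itemize}
Hub labels lie in $[-U,U]^m$, so root labels lie in $[-6U,-4U]^m$. Label leader $\ell_j$ with $-7U$ in coordinate $j$ and $-5U$ elsewhere. Join each root, with label $\rho$, to every $\ell_j$ by a path of length $\rho_j+7U\in[U,3U]$.

\emph{Distances.}
Put $u=K2^l$. From $(l,t,I)$ to $(l+1,t',I')$, the label drops by
\[
(t-t')\xi+u(9\one+2\,\one_{I'}-\one_I).
\]
This vector is constant on classes, and its entries lie in $[7.5u,11.5u]$. They are at least $9.5u$ on $I'$ and at most $9.5u$ elsewhere. So the length of the path equals the drop on $I'$.

For any $j$, always choosing the class of $j$ leads from a node $q(t)$ or a hub to $\ell_j$ along paths whose lengths equal the drop in coordinate $j$. Conversely, no path is shorter than the difference of its end labels in any coordinate. The label of each $q(t)$, hub and root is therefore its translated distance vector.

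\emph{Anchors.}
A node on a path between a root and a leader is within $6U$ of every leader. Its translated vector is thus at most $-U\one$.

Consider a path of length $L$ from hub $(l,t,I)$, with label $f$, to the next hub, with label $f'$. The node at distance $s$ along it has vector
\[
v=(f+s\one)\wedge\big(f'+(L-s)\one\big).
\]
Since the entries of $f-f'$ lie in $[L-4u,L]$,
\[
f-s\one\le v\le f-s\one+4u\one.
\]
Hence $q(t)-v$ is constant on classes and has entries in $[5u+s,10u+s]$. This gives \eqref{eq:anchor} with anchor $q(t)$. On the remaining paths, $q(t)-v$ equals $s\one$ or $K2^H(9\one+\one_I)+s\one$, and \eqref{eq:anchor} holds again.

\emph{Size.}
In one progression, the paths from level $l$ to level $l+1$ have total length $O(m^2K2^H)$. The paths incident with roots have total length $O(m^2U)$, and those leaving the nodes $q(t)$ have total length $O(K2^H)$. The graph therefore has $O(gm^2HU)$ nodes and edges, and it can be written down within the stated time.
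\qed

\begin{thebibliography}{99}
\bibitem{YAE} A.~Y. Yaz{\i}c{\i}o\u{g}lu, W.~Abbas, and M.~Egerstedt, ``Graph distances and controllability of networks,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~12, pp.~4125--4130, 2016.
\bibitem{SAYK} M.~Shabbir, W.~Abbas, A.~Y. Yaz{\i}c{\i}o\u{g}lu, and X.~Koutsoukos, ``Computation of the distance-based bound on strong structural controllability in networks,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~3, pp.~1768--1775, 2023. arXiv:1909.03565.
\bibitem{MY} H.~Mayeda and T.~Yamada, ``Strong structural controllability,'' \emph{SIAM J. Control Optim.}, vol.~17, pp.~123--138, 1979.
\bibitem{MZC} N.~Monshizadeh, S.~Zhang, and M.~K. Camlibel, ``Zero forcing sets and controllability of dynamical systems defined on graphs,'' \emph{IEEE Trans. Autom. Control}, vol.~59, pp.~2562--2567, 2014.
\bibitem{YSAK} Y.~Yaz{\i}c{\i}o\u{g}lu, M.~Shabbir, W.~Abbas, and X.~Koutsoukos, ``Strong structural controllability of networks: Comparison of bounds using distances and zero forcing,'' \emph{Automatica}, vol.~146, 110562, 2022.
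\bibitem{WCT} H.~J. van Waarde, M.~K. Camlibel, and H.~L. Trentelman, ``A distance-based approach to strong target control of dynamical networks,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~12, pp.~6266--6277, 2017.
\bibitem{survey} L.~Ballotta et al., ``Sparsity in control problems: Recent trends and open challenges,'' arXiv:2610.09787, 2026.
\bibitem{DSS} M.~Develin, F.~Santos, and B.~Sturmfels, ``On the rank of a tropical matrix,'' arXiv:math/0312114, 2003.
\bibitem{KR} K.~H. Kim and F.~W. Roush, ``Factorization of polynomials in one variable over the tropical semiring,'' arXiv:math/0501167, 2005.
\bibitem{BCKO} M.~de Berg, O.~Cheong, M.~van Kreveld, and M.~Overmars, \emph{Computational Geometry: Algorithms and Applications}, 3rd ed. Springer, 2008, ch.~5.
\bibitem{KRSV} H.~Kaplan, N.~Rubin, M.~Sharir, and E.~Verbin, ``Efficient colored orthogonal range counting,'' \emph{SIAM J. Comput.}, vol.~38, no.~3, pp.~982--1011, 2008.
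\bibitem{AHVW} A.~Abboud, T.~D. Hansen, V.~Vassilevska Williams, and R.~Williams, ``Simulating branching programs with edit distance and friends or: A polylog shaved is a lower bound made,'' in \emph{Proc. STOC}, 2016. arXiv:1511.06022.
\bibitem{PW} M.~P\u{a}tra\c{s}cu and R.~Williams, ``On the possibility of faster SAT algorithms,'' in \emph{Proc. SODA}, 2010.
\bibitem{Berger} J.~M. Berger, ``A note on error detection codes for asymmetric channels,'' \emph{Information and Control}, vol.~4, pp.~68--73, 1961.
\bibitem{After} M.~Kundu, F.~Panolan, S.~Saurabh, J.~Xue, and M.~Zehavi, ``After ETH: Foundations of subexponential parameterized algorithms,'' arXiv:2612.03668, 2026.
\bibitem{DF} R.~G. Downey and M.~R. Fellows, \emph{Parameterized Complexity}. Springer, 1999.
\end{thebibliography}

\end{document}
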